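# Instance-Optimal Best-of-Three-Worlds Regret for Borda Dueling Bandits by Learning the Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed dueling bandits with the Borda winner as benchmark. Hu, Zhang and Kong (2026) gave one algorithm with regret $\tilde O(K^{1/3}T^{2/3})$ in adversarial environments and $O(K\log^2T/\Delta_{\min}^2)$ in stochastic ones, together with a bound under corruption. We improve all three guarantees. For Borda gaps $\Delta_1,\dots,\Delta_K$ with a unique winner, let
$$H=\sum_{i:\Delta_i>0}\Delta_i^{-2},\qquad \mu=\Big(\frac1K\sum_{j}\sqrt{\Delta_j}\Big)^2\le 1 .$$
Our algorithm takes only $K$ as input. At every horizon $T$, its regret is $O(K^{1/3}T^{2/3})$ in adversarial environments, $O(\mu H\log T)$ in stochastic environments, and $O(\mu H\log T+(C^2\mu H\log T)^{1/3})$ under corruption of level $C$. The first bound is minimax optimal. We prove that the second is asymptotically optimal, up to a constant, on every preference matrix with entries bounded away from 0 and 1, and that the corruption term is optimal up to logarithmic factors. The algorithm learns which opponents to explore against and how much this exploration costs. Exploring against uniformly drawn opponents can lose a factor of order $K$.

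## 1 Introduction

In dueling bandits, a learner repeatedly picks two arms and sees only which one wins. The model suits applications in which comparisons are easier to collect than numerical ratings (Yue et al., 2012). The Borda winner is the arm most likely to beat a random opponent. Unlike a Condorcet winner, it exists for every sequence of preferences, so it can serve as the benchmark in stochastic, corrupted and adversarial environments alike.

Hu et al. (2026) gave the first Borda guarantee covering these three environments with one algorithm. Their bounds carry extra logarithmic factors. They also treat every arm as being as hard to reject as the runner-up, and they charge a constant amount of regret for every exploratory duel.

**Table 1.** Orders of Borda regret, with $L=\log T\log(KT)$. The scope of the last two lower bounds is given in Section 6.

| | Adversarial | Stochastic | Additional term under corruption |
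|---|---|---|---|
| Saha et al. (2021), two separate algorithms | $(K\log K)^{1/3}T^{2/3}$ | $K\log(KT)/\Delta_{\min}^2$ | — |
| Akash et al. (2026) | $(K\log K)^{1/3}T^{2/3}+K\sqrt{T\log(KT)}$ | $(KH+K^2)\log(KT)+K\log^2T$ | — |
| Hu et al. (2026) | $(KL)^{1/3}T^{2/3}$ | $KL/\Delta_{\min}^2$ | $(C^2KL/\Delta_{\min}^2)^{1/3}$ |
| **Theorem 1** | $K^{1/3}T^{2/3}$ | $\mu H\log T$ | $(C^2\mu H\log T)^{1/3}$ |
| Lower bounds | $K^{1/3}T^{2/3}$ (Saha et al., 2021) | $\mu H\log T$ (**Theorem 2**) | $(C^2\mu H/\log K)^{1/3}$ (**Theorem 3**) |

We show that the difficulty of an instance is the product $\mu H$. Rejecting arm $i$ takes about $\log T/\Delta_i^2$ duels, and each duel also incurs the gap of the opponent. A uniform opponent costs the mean gap $\bar\Delta=\frac1K\sum_j\Delta_j$. Drawing expensive opponents less often, and reweighting the outcomes, lowers this cost to order $\mu\le\bar\Delta$ while keeping the variance bounded.

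We always have $\mu H\le K/\Delta_{\min}^2$, and the difference can be polynomial:

| Gaps of the suboptimal arms | $K/\Delta_{\min}^2$ | $\bar\Delta H$ | $\mu H$ |
|---|---|---|---|
| one is $\varepsilon$, the others are constant | $K\varepsilon^{-2}$ | $K+\varepsilon^{-2}$ | $K+\varepsilon^{-2}$ |
| all are $\varepsilon$ | $K\varepsilon^{-2}$ | $K\varepsilon^{-1}$ | $K\varepsilon^{-1}$ |
| one is constant, the others are $K^{-2}$ | $K^5$ | $K^4$ | $K^3$ |

The learner knows neither the right opponent distribution nor its cost, and an adversary can change both. We therefore add two components to follow-the-regularized-leader (FTRL). The first learns the opponent distribution inside a convex set on which importance weighting has bounded variance. The second maintains a price for exploration by comparing measured cost with budgeted cost. A single potential function controls both.

## 2 Related Work

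Jamieson et al. (2015) showed that $H$ governs the sample complexity of identifying the Borda winner. Saha et al. (2021) introduced adversarial Borda regret, proved the $\Omega(K^{1/3}T^{2/3})$ lower bound, and developed the shifted scores and importance-weighted estimates that we use. The closest work is Hu et al. (2026), which combines FTRL with an entropy regularizer and uniform exploration. Akash et al. (2026) treat multi-dueling bandits by elimination with an adversarial fallback. They also state a lower bound of order $H\log T$. By Theorem 1, such a bound can hold only on instances where $\mu$ is of constant order.

Our analysis uses the self-bounding method and the $1/2$-Tsallis entropy of Zimmert and Seldin (2021), with the refined logarithm of Masoudian and Seldin (2021). The exponent $2/3$, with exploration proportional to $p^{2/3}$, comes from the work of Rouyer and Seldin (2020) on decoupled bandits. Pricing observations goes back to Seldin et al. (2014), where the price is known. Dann et al. (2023) and Tsuchiya and Ito (2024) give general methods for problems with $T^{2/3}$ minimax regret. Their stochastic bounds scale as $\log K\log T/\Delta_{\min}^2$ times a constant of the game, and do not improve when exploration happens to be cheap. Our learning rate follows the stability–penalty–bias matching principle of Tsuchiya and Ito. For linear bandits, Zhao and Tan (2026) pursue a goal close to ours by using empirical gaps to steer FTRL toward a cheap sampling allocation.

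Three further ideas are classical. Sampling in inverse proportion to the square root of cost is the optimal allocation in stratified sampling (Cochran, 1977). Projecting onto a set of bounded relative entropy is a standard device for tracking (Herbster and Warmuth, 2001). Our price update resembles a virtual queue (Neely, 2010).

## 3 Problem Setting

There are $K\ge2$ arms. The environment fixes matrices $M_1,\dots,M_T\in[0,1]^{K\times K}$ in advance, with $M_t(i,j)+M_t(j,i)=1$. In round $t$ the learner plays $(x_t,y_t)\in[K]^2$ and observes $f_t\sim\mathrm{Ber}(M_t(x_t,y_t))$. The two arms may coincide, as they may in the algorithm of Hu et al. (2026). Without this, stochastic regret would be linear.

Define the shifted Borda score $w_t(i)=\frac1K\sum_jM_t(i,j)$ and the loss $\ell_t(i)=1-w_t(i)$. The regret is
$$R_T=\max_{i^*\in[K]}\ \mathbf E\sum_{t=1}^T\Big[\frac{\ell_t(x_t)+\ell_t(y_t)}2-\ell_t(i^*)\Big].$$
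Using unshifted scores multiplies it by $K/(K-1)\le2$.

We write $e_i$ for the $i$-th basis vector and $\mathbf E_t$ for expectation given the history before round $t$. Constants in $O(\cdot)$ are universal, except in Theorem 2 and its proof.

### 3.1 Preference Regimes

A *gap vector* is a vector $\Delta\in[0,1]^K$ with exactly one zero coordinate, denoted $i^\circ$. Its smallest positive coordinate is $\Delta_{\min}$. We put
$$H=\sum_{i\ne i^\circ}\Delta_i^{-2},\qquad H_1=\sum_{i\ne i^\circ}\Delta_i^{-1},\qquad \mu=\Big(\frac1K\sum_j\sqrt{\Delta_j}\Big)^2 .$$

**Adversarial environments.** The matrices are arbitrary.

**Self-bounding environments.** For a gap vector $\Delta$ and some $C\ge0$,
$$R_T\ge\mathbf E\sum_t\frac{\Delta_{x_t}+\Delta_{y_t}}2-C. \tag{1}$$

**Corrupted stochastic environments.** There is a fixed preference matrix with scores $w$ and gap vector $\Delta_i=w(i^\circ)-w(i)$ such that $\sum_tC_t\le C$, where $C_t=\max_i|w_t(i)-w(i)|$. Comparing with $i^\circ$ shows that (1) holds with $2C$ in place of $C$.

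**Stochastic environments.** This is the corrupted case with $C=0$.

## 4 Algorithm

Opponents are drawn from a distribution $q_t$ in the compact convex set
$$\mathcal Q=\Big\{q\in(0,1)^K:\ \sum_jq(j)=1,\ \sum_j\frac1{q(j)}\le2K^2\Big\}.$$
The algorithm also keeps a balance $b_t\ge1$. The balance determines a price $c_t$, a clock $\tau_t$ and a rate $a_t$:
$$c_t=1/b_t,\qquad \tau_t=\sum_{n\le t}\sqrt{c_n},\qquad a_t=\sqrt{c_t}\,\tau_t^{-1/3}. \tag{2}$$
The FTRL distribution over arms is
$$p_t=\arg\min_{p}\Big\{\sum_{n<t}\langle\hat\ell_n,p\rangle+\sum_i\psi_t(p(i))\Big\},\qquad \psi_t(x)=32\sqrt t\,(x-x^{1/2})+\tau_t^{2/3}(x-x^{2/3}), \tag{3}$$
where $p$ ranges over the simplex. All coordinates of $p_t$ are positive because $\psi_t'(0+)=-\infty$. With $s_t(i)=\min\{p_t(i),1-p_t(i)\}$, the exploration rates are
$$r_t(i)=\frac14\min\Big\{s_t(i),\ \frac{a_t}{c_t}s_t(i)^{2/3}\Big\},\qquad u_t(i)=\frac{\mathbf 1\{p_t(i)>1/2\}}8\sqrt{\frac{s_t(i)}t}. \tag{4}$$
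They satisfy $3r_t(i)+u_t(i)\le p_t(i)$. Finally, let $z_t(i,j)=r_t(i)q_t(j)+u_t(i)/K$.

**Algorithm 1: FTRL with a learned opponent and price**

Start with $b_1=1$ and $q_1$ uniform. In round $t$, compute (2)–(4). Then draw an arm $i$ and one of four modes with the joint probabilities below, so that $i$ has law $p_t$. Unless stated otherwise, $\hat\ell_t=0$, $q_{t+1}=q_t$ and $b_{t+1}=b_t$. Write $Z_t=(1-f_t)/(Kq_t(y_t))$.

1. **Probe**, with probability $r_t(i)+u_t(i)$. Play $x_t=i$ and draw $y_t$ proportionally to $z_t(i,\cdot)$. Set
$$\hat\ell_t=\frac{1-f_t}{Kz_t(i,y_t)}\,e_i .$$
2. **Train**, with probability $r_t(i)$. Draw $x_t,y_t$ independently from $q_t$. With $g_t=Z_te_{x_t}/q_t(x_t)$ and $\eta_t=c_t/(16K)$, set
$$q_{t+1}=\arg\min_{q\in\mathcal Q}\{\eta_t\langle g_t,q\rangle+\mathrm{KL}(q\|q_t)\}.$$
3. **Meter**, with probability $r_t(i)$. Draw a uniform sign $\varsigma_t$. If $\varsigma_t=1$, draw $x_t\sim q_t$, and otherwise let $x_t=i$. Draw $y_t\sim q_t$ independently. With $\xi_t=\varsigma_tZ_t$, set
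$$b_{t+1}=\max\Big\{1,\ b_t+\frac{c_t-\xi_t}{72K}\Big\}.$$
4. **Exploit**, with probability $p_t(i)-3r_t(i)-u_t(i)$. Play $(i,i)$.

## 5 Regret-Bound Analysis

**Remark 1.** In a meter round, $\xi_t$ estimates the extra loss of playing $i$ against $q_t$ instead of against itself. The balance receives the current price and pays this estimate. If exploration costs less than its price, the balance grows, the price falls, and (4) explores more. If it costs more, the reverse happens. The small uniform rate $u_t$ only serves to bound the loss estimate of the leading arm.

**Theorem 1.** *For every $K\ge2$ and $T\ge1$, Algorithm 1 has the following guarantees.*

*(a) In every adversarial environment, $R_T=O(K^{1/3}T^{2/3})$.*

*(b) In every corrupted stochastic environment, with $\Gamma=\mu H$,*
$$R_T=O\big(\Gamma\Lambda+(C^2\Gamma\Lambda)^{1/3}\big),\qquad\text{where}\quad \Lambda=\log\Big(e+\frac{K^{1/3}T^{2/3}}{\Gamma+(C^2\Gamma)^{1/3}}\Big)=O(\log(eT)). \tag{5}$$
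*In particular, $R_T=O(\mu H\log(eT))$ in stochastic environments.*

*(c) In every self-bounding environment, (5) holds with $\Gamma=H$.*

**Discussions.** Parts (a) and (c) already strengthen Theorem 1 of Hu et al. (2026) under its own hypotheses. They remove all logarithms from the adversarial bound, and they replace $K\log(KT)/\Delta_{\min}^2$ by $H$. Part (b) gains the further factor $\mu$. It needs the corruption model because (1) places no upper bound on the cost of an opponent. None of the bounds has an additive burn-in term.

**Proof of the main theorem.** Define
$$U=\mathbf E\sum_{t,i}\sqrt{s_t(i)/t},\qquad V=\mathbf E\sum_{t,i}a_ts_t(i)^{2/3}.$$

**Proposition 1.** *In every environment, $R_T\le37U+149V$.*

The proposition follows by adding Lemmas 2 and 3, both of which use Lemma 1. All lemmas are proved in Appendix A.

**Lemma 1.** *(a) We have $\mathbf E_t\hat\ell_t=\ell_t$ and $\mathbf E_t[\hat\ell_t(i)^2]\le2/r_t(i)$. If $p_t(i)>1/2$, then $\hat\ell_t(i)\le8\sqrt{t/s_t(i)}$.*

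*(b) In a train or meter round, condition on everything drawn before $y_t$, including $x_t$. Then $Z_t\in[0,2K]$ has mean $\ell_t(x_t)$ and second moment at most 2.*

**Lemma 2.** *For every arm $i^*$, $\ \mathbf E\sum_t\langle p_t-e_{i^*},\ell_t\rangle\le36U+145V$.*

**Lemma 3.** $\ \mathbf E\sum_t\big[\tfrac12(\ell_t(x_t)+\ell_t(y_t))-\langle p_t,\ell_t\rangle\big]\le U+4V$.

Since $\sum_is_t(i)\le1$ and $a_t=(\tau_t-\tau_{t-1})\tau_t^{-1/3}$, we have
$$\sum_i\sqrt{s_t(i)}\le\sqrt K,\qquad\sum_is_t(i)^{2/3}\le K^{1/3},\qquad\sum_{n\le t}a_n\le\tfrac32\tau_t^{2/3}. \tag{6}$$
As $\tau_T\le T$, this gives $U\le2\sqrt{KT}$ and $V\le\frac32K^{1/3}T^{2/3}$. Part (a) follows when $T\ge K$. When $T<K$, use $R_T\le T\le K^{1/3}T^{2/3}$.

The remaining parts need three more lemmas. Put $\bar r_t=\sum_ir_t(i)$ and $\omega_t=\sqrt{c_t}/\tau_t=a_t^3/c_t$.

**Lemma 4.** *Every gap vector has the following properties.*

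*(a) $K/2\le H_1\le4\mu H$ and $K/\mu\le32\mu H$.*

*(b) Some $q^\circ\in\mathcal Q$ satisfies $\langle q^\circ,\Delta\rangle\le2\mu$ and $\mathrm{KL}(q^\circ\|q)\le3$ for all $q\in\mathcal Q$.*

The next lemma is the central step. It shows that the algorithm budgets for exploration as if its price never exceeded a constant multiple of $\mu$.

**Lemma 5.** *Let $\theta>0$ and $\chi_t=\mathbf 1\{\tau_t>\theta\}$. In a corrupted stochastic environment,*
$$\mathbf E\sum_t\chi_tc_t\bar r_t\le\frac{288K}\mu+\frac{3K^{1/3}C}{2\theta^{1/3}\sqrt\mu}+2\mu^{1/3}\,\mathbf E\sum_{t,i}\chi_t\omega_t^{1/3}s_t(i)^{2/3}.$$

**Lemma 6.** *Let $S=\mathbf E\sum_t\langle p_t,\Delta\rangle$. In self-bounding and in corrupted stochastic environments, $S\le4(R_T+2C)$. If random weights $\lambda_t\ge0$ always satisfy $\sum_t\lambda_t\le B$ for a constant $B$, then*
$$\mathbf E\sum_{t,i}\sqrt{\lambda_ts_t(i)}\le2\sqrt{BH_1S},\qquad \mathbf E\sum_{t,i}\lambda_t^{1/3}s_t(i)^{2/3}\le2(BH)^{1/3}S^{2/3}.$$

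We prove (b) and (c) together. Set
$$X=\Gamma\Lambda,\qquad Y=\Gamma+(C^2\Gamma)^{1/3},\qquad \theta=Y^{3/2}K^{-1/2},$$
so that $K^{1/3}\theta^{2/3}=Y$. For either value of $\Gamma$, Lemma 4 gives $H_1\le4\Gamma$ and $K\le8Y$. The latter also justifies $\Lambda=O(\log(eT))$.

Consider the weights $\chi_t\omega_t$. The first nonzero weight is at most 1, and each later one is at most $\log(\tau_t/\tau_{t-1})$. Their sum is therefore at most $1+\max\{0,\log(T/\theta)\}\le3\Lambda$. The same holds for the weights $\mathbf 1\{t>\theta\}/t$. Lemma 6 thus applies to both sequences with $B=3\Lambda$.

Split $U$ at $t=\theta$ and $V$ at $\tau_t=\theta$. By (6) and Lemma 6,
$$U\le2\sqrt{K\theta}+2\sqrt{3\Lambda H_1S}\le4Y+7\sqrt{XS},\qquad V\le\tfrac32Y+V', \tag{7}$$
where $V'=\mathbf E\sum_{t,i}\chi_ta_ts_t(i)^{2/3}$.

In case (c), the inequality $a_t\le\omega_t^{1/3}$ and Lemma 6 give $V'=O(X^{1/3}S^{2/3})$.

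In case (b), we use
$$a_ts_t(i)^{2/3}\le4c_tr_t(i)+\sqrt{\omega_ts_t(i)}. \tag{8}$$
If the second term attains the minimum in (4), the left side of (8) equals $4c_tr_t(i)$. Otherwise $s_t(i)^{1/6}\le(a_t/c_t)^{1/2}$, and the left side is at most $\sqrt{\omega_ts_t(i)}$.

By Lemma 4, $K/\mu\le32Y$ and $\theta\ge C\sqrt{\mu H/K}\ge C/(6\sqrt\mu)$. So the first two terms in Lemma 5 are $O(Y)$. Combining (8) with Lemmas 5 and 6 gives
$$V'=O\big(Y+X^{1/3}S^{2/3}+\sqrt{XS}\big).$$

Now $\sqrt{XS}\le X+X^{1/3}S^{2/3}$. In both cases, Proposition 1, (7) and the bound on $S$ yield
$$R_T=O\big(Y+X+X^{1/3}(R_T+2C)^{2/3}\big).$$
We may assume $R_T>0$. Then $(R_T+2C)^{2/3}\le R_T^{2/3}+(2C)^{2/3}$, and Young's inequality absorbs the term $X^{1/3}R_T^{2/3}$ into the left side at a cost of $O(X)$. Since $Y\le X+(C^2X)^{1/3}$, we obtain (5). ∎

## 6 Lower Bounds

Theorem 1(a) matches the minimax lower bound of Saha et al. (2021). The next two results concern part (b) and are proved in Appendix B. The first is a change-of-measure bound in the style of Graves and Lai (1997), and it holds for each individual matrix.

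**Theorem 2.** *Let $\gamma\in(0,1)$, and let an algorithm have regret $O(T^\gamma)$ on every fixed preference matrix with a unique Borda winner. Let $M$ be such a matrix with entries in $[\delta,1-\delta]$, where $\delta>0$, and put $A=2^{17}\delta^{-7}$. Then on $M$,*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{1-\gamma}{4A}\,\mu H .$$
*Suppose also that in each round the algorithm either chooses a self-duel or draws one of its two arms uniformly from $[K]$. Then the same bound holds with $\bar\Delta$ in place of $\mu$.*

For fixed $\delta$, robustness to adversaries therefore costs only a constant factor on each stochastic instance. Every gap vector with entries at most $1/4$ is realized with $\delta=1/4$ by
$$M_\Delta(i,j)=\tfrac12+\Delta_j-\Delta_i .$$
Applied to the last example in Section 1, the theorem shows that uniform opponents lose a factor of order $K$.

**Theorem 3.** *Let $K\ge4$, let $\Delta$ be a gap vector with entries at most $1/6$, and let $\mu H\le C\le\Delta_{\min}T$. For every algorithm there is an environment with corruption level $C$, whose gap vector is a permutation of $\Delta$, in which*
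$$R_T=\Omega\big((C^2\mu H/\log K)^{1/3}\big).$$

## 7 Conclusion and Future Scopes

Learning the opponent and the price of exploration gives one algorithm that is minimax optimal against adversaries and instance-optimal, up to constants, on stochastic preferences bounded away from 0 and 1. We have not optimized the numerical constants.

Two questions remain. The upper and lower bounds on the corruption term differ by a factor $(\Lambda\log K)^{1/3}$. Also, Theorem 1 covers nearly deterministic comparisons, but it does not exploit their small variance, and a variance-adaptive algorithm could do better on such matrices.

## References

- S. Akash, P. Gajane and J. Singh. Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives. arXiv:2603.18972, 2026.
- W. G. Cochran. *Sampling Techniques*, 3rd ed. Wiley, 1977.
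- C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- Z. Hu, T. Zhang and F. Kong. Best-of-three-worlds analysis for dueling bandits with Borda winner. ICLR, 2026.
- S. Ito. On optimal robustness to adversarial corruption in online decision problems. NeurIPS, 2021.
- K. Jamieson, S. Katariya, A. Deshpande and R. Nowak. Sparse dueling bandits. AISTATS, 2015.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Masoudian and Y. Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. COLT, 2021.
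- M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. COLT, 2020.
- A. Saha, T. Koren and Y. Mansour. Adversarial dueling bandits. ICML, 2021.
- Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
- T. Tsuchiya and S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. NeurIPS, 2024.
- Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The K-armed dueling bandits problem. *JCSS*, 2012.
- C. Zhao and V. Y. F. Tan. Best-of-both-worlds FTRL for linear bandits: The interplay of information acquisition, corruption, and geometry. arXiv:2611.01299, 2026.
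- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Supplementary Proofs of the Lemmas

Algorithm 1 has finitely many possible histories up to round $T$, so all expectations below are finite.

### A.1 Lemma 1

The pair $(i,j)$ is probed with probability $z_t(i,j)$. Hence
$$\mathbf E_t\hat\ell_t(i)=\frac1K\sum_j(1-M_t(i,j))=\ell_t(i),\qquad \mathbf E_t[\hat\ell_t(i)^2]\le\sum_j\frac1{K^2r_t(i)q_t(j)}\le\frac2{r_t(i)}.$$
If $p_t(i)>1/2$, then $\hat\ell_t(i)\le1/u_t(i)=8\sqrt{t/s_t(i)}$.

The same calculation with $q_t(j)$ in place of $z_t(i,j)$ gives the two moments of $Z_t$. Its range follows from $1/q_t(j)\le2K^2$. ∎

### A.2 Lemma 2

Let $\phi_t(p)=\sum_i\psi_t(p(i))$, with $\phi_0=0$, and let $D_{\phi_t}$ be its Bregman divergence. Define
$$\Psi_t=\min_p\Big\{\sum_{n\le t}\langle\hat\ell_n,p\rangle+\phi_t(p)\Big\},\qquad \mathrm{stab}_t=\max_p\big\{\langle\hat\ell_t,p_t-p\rangle-D_{\phi_t}(p,p_t)\big\}.$$
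First-order optimality of $p_t$ gives
$$\Psi_t\ge\sum_{n\le t}\langle\hat\ell_n,p_t\rangle+\phi_t(p_t)-\mathrm{stab}_t\ge\Psi_{t-1}+\langle\hat\ell_t,p_t\rangle+\phi_t(p_t)-\phi_{t-1}(p_t)-\mathrm{stab}_t .$$
We have $\Psi_0=0$. Also $\Psi_T\le\sum_t\hat\ell_t(i^*)$, because $\phi_T(e_{i^*})=0$. Summing over $t$ gives
$$\sum_t\langle\hat\ell_t,p_t-e_{i^*}\rangle\le\sum_t\big[\phi_{t-1}(p_t)-\phi_t(p_t)\big]+\sum_t\mathrm{stab}_t. \tag{9}$$

*Penalty.* We have $\sqrt t-\sqrt{t-1}\le t^{-1/2}$ and $\tau_t^{2/3}-\tau_{t-1}^{2/3}\le a_t$. Moreover, $0\le x^\kappa-x\le\min\{x,1-x\}^\kappa$ for $x,\kappa\in(0,1)$. So the first sum on the right of (9) has expectation at most $32U+V$.

*Stability.* Let
$$\zeta_t(x)=\min\Big\{\frac{x^{3/2}}{2\sqrt t},\ \frac{18x^{4/3}}{\tau_t^{2/3}}\Big\}.$$
We claim that for $x>0$ and $g\ge-8\sqrt{t/x}$,
$$\sup_{y\ge0}\{g(x-y)-D_{\psi_t}(y,x)\}\le g^2\zeta_t(x). \tag{10}$$
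The objective is concave in $y$. Its derivative at $y=4x$ is nonpositive, since $\psi_t'(4x)-\psi_t'(x)\ge8\sqrt{t/x}$. So it suffices to consider $y\le4x$. On that range,
$$\psi_t''(y)=8\sqrt t\,y^{-3/2}+\tfrac29\tau_t^{2/3}y^{-4/3}\ge\psi_t''(x)/8 .$$
The supremum is therefore at most $4g^2/\psi_t''(x)\le g^2\zeta_t(x)$, which proves (10).

Suppose that $\hat\ell_t=ge_i$ with $g\ge0$. If $p_t(i)\le1/2$, applying (10) to each coordinate gives $\mathrm{stab}_t\le g^2\zeta_t(s_t(i))$.

If $p_t(i)>1/2$, replace $\hat\ell_t$ by $-g\sum_{j\ne i}e_j$. This does not change $\mathrm{stab}_t$. For $j\ne i$ we have $p_t(j)\le s_t(i)$, so Lemma 1 gives $-g\ge-8\sqrt{t/p_t(j)}$. Then (10) yields
$$\mathrm{stab}_t\le g^2\sum_{j\ne i}\zeta_t(p_t(j))\le g^2\zeta_t(s_t(i)).$$
The last step holds because $\zeta_t(x)/x$ is increasing and $\sum_{j\ne i}p_t(j)=s_t(i)$.

Now use Lemma 1, the two cases of the minimum in (4), and the identity $a_t^2=c_t\tau_t^{-2/3}$:
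$$\mathbf E_t\,\mathrm{stab}_t\le\sum_i\frac{2\zeta_t(s_t(i))}{r_t(i)}\le\sum_i\Big(4\sqrt{s_t(i)/t}+144\,a_ts_t(i)^{2/3}\Big).$$
Taking expectations in (9) completes the proof. ∎

### A.3 Lemma 3

Let $m_t(i)=\frac12(\langle q_t,\ell_t\rangle-\ell_t(i))$. Given the drawn arm $i$, the expected loss in excess of $\ell_t(i)$ is:

- $m_t(i)$ for a probe against $q_t$;
- at most $1/2$ for a probe against a uniform opponent;
- $2m_t(i)$ for a train round;
- $\frac32m_t(i)$ for a meter round.

The quantity in the lemma is thus at most $\frac92\mathbf E\sum_{t,i}r_t(i)m_t(i)+U/16$.

In a meter round,
$$72K(b_{t+1}-b_t)\le c_t-\xi_t+2c_t|\xi_t|. \tag{11}$$
This is immediate if the update is not truncated at 1. If it is truncated, then $b_t\le1+1/36$ because $\xi_t\le2K$. Hence $2c_t\ge1$, so the right side of (11) is nonnegative, while the left side is nonpositive.

By Lemma 1, given a meter round with arm $i$, the variable $\xi_t$ has mean $m_t(i)$, and $|\xi_t|$ has mean at most 1. Sum (11) over meter rounds, take expectations, and use $b_{T+1}\ge b_1$:
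$$\mathbf E\sum_{t,i}r_t(i)m_t(i)\le3\,\mathbf E\sum_{t,i}c_tr_t(i)\le\tfrac34V .$$
The last inequality comes from (4). Since $\frac92\cdot\frac34\le4$, the lemma follows. ∎

### A.4 Lemma 4

(a) Let $n=K-1\ge K/2$ and $\nu=(\frac1n\sum_{i\ne i^\circ}\sqrt{\Delta_i})^2$, so that $\mu\ge\nu/4$. The power mean inequality gives $\nu\ge n/H_1\ge\sqrt{n/H}$. Hence $\nu H\ge nH/H_1\ge H_1\ge n$ and $\nu^2H\ge n$. Both claims follow.

(b) Let $v_j=\mu^{1/2}/(\mu^{1/2}+\Delta_j^{1/2})\le1$ and $W=\sum_jv_j$, and set $q^\circ(j)=v_j/W$. Then $\sum_j1/v_j=2K$, so $K/2\le W\le K$ by Cauchy–Schwarz. Consequently
$$\sum_j\frac1{q^\circ(j)}=2KW\le2K^2,\qquad q^\circ(j)\le\frac2K,\qquad \langle q^\circ,\Delta\rangle\le\frac2K\sum_j\sqrt{\mu\Delta_j}=2\mu .$$
For $q\in\mathcal Q$, Jensen's inequality gives $\mathrm{KL}(q^\circ\|q)\le\log\sum_jq^\circ(j)^2/q(j)\le\log8<3$. ∎

### A.5 Lemma 5

For $b>0$ and $D\in[0,3]$, define
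$$h(b)=\frac1{(1+\mu b)^2},\qquad \Phi(b,D)=\frac b{1+\mu b}-\frac D6\,b\,h(b).$$
The first two derivatives of $b\,h(b)$ are $(1-\mu b)/(1+\mu b)^3$ and $\mu(2\mu b-4)/(1+\mu b)^4$. It follows that
$$0\le\Phi\le\frac1\mu,\qquad \frac{h(b)}2\le\partial_b\Phi\le\frac{3h(b)}2,\qquad |\partial_b^2\Phi|\le\frac{4\mu}{(1+\mu b)^3}. \tag{12}$$
Let $D_t=\mathrm{KL}(q^\circ\|q_t)\in[0,3]$, with $q^\circ$ from Lemma 4. Put $\Phi_t=\Phi(b_t,D_t)$ and $h_t=h(b_t)=(c_t/(c_t+\mu))^2$. Only train and meter rounds change $\Phi_t$.

*Train rounds.* The point $q_{t+1}$ is the relative-entropy projection onto $\mathcal Q$ of the distribution proportional to $q_t(j)e^{-\eta_tg_t(j)}$. By the Pythagorean inequality and $g_t\ge0$,
$$\begin{aligned}D_{t+1}&\le D_t+\eta_t\langle q^\circ,g_t\rangle+\log\sum_jq_t(j)e^{-\eta_tg_t(j)}\\&\le D_t-\eta_t\langle q_t-q^\circ,g_t\rangle+\frac{\eta_t^2}2\sum_jq_t(j)g_t(j)^2 .\end{aligned}$$
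By Lemma 1, $g_t$ has conditional mean $\ell_t$, and the last sum has conditional mean at most $2K$. Also,
$$\langle q_t-q^\circ,\ell_t\rangle\ge\langle q_t,\Delta\rangle-2\mu-2C_t .$$
The potential changes by $b_th_t(D_t-D_{t+1})/6$, and $b_t\eta_t/6=1/(96K)$. Therefore
$$\mathbf E_t[\Phi_{t+1}-\Phi_t\mid\text{train}]\ge\frac{h_t}{96K}\Big(\langle q_t,\Delta\rangle-2\mu-2C_t-\frac{c_t}{16}\Big). \tag{13}$$

*Meter rounds.* Fix the drawn arm $i$ and let $v=(c_t-\xi_t)/(72K)$. Since $\Phi$ increases in $b$, we have $\Phi_{t+1}\ge\Phi(b_t+v,D_t)$.

Because $v\ge-1/36\ge-b_t/36$, the bound (12) gives $|\partial_b^2\Phi|\le4(36/35)^3h_tc_t\le5h_tc_t$ between $b_t$ and $b_t+v$. By Lemma 1, $(c_t-\xi_t)^2$ has conditional mean at most 6. So the expected absolute Taylor remainder is at most
$$\frac{15h_tc_t}{(72K)^2}\le\frac{h_t}{72K}\cdot\frac{c_t}8 .$$
The conditional mean of $\xi_t$ is $m_t(i)\le\frac12\langle q_t,\Delta\rangle+C_t$, and this upper bound is nonnegative. Using both bounds on $\partial_b\Phi$ in (12), we get
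$$\begin{aligned}\mathbf E_t[\Phi_{t+1}-\Phi_t\mid\text{meter}]&\ge\frac{h_t}{72K}\Big(\frac{c_t}2-\frac34\langle q_t,\Delta\rangle-\frac32C_t-\frac{c_t}8\Big)\\&=\frac{h_t}{96K}\Big(\frac{c_t}2-\langle q_t,\Delta\rangle-2C_t\Big).\end{aligned} \tag{14}$$

*Combining the two modes.* Each mode has probability $\bar r_t$, so the unknown cost $\langle q_t,\Delta\rangle$ cancels between (13) and (14). Since $\frac12-\frac1{16}\ge\frac13$,
$$\mathbf E_t[\Phi_{t+1}-\Phi_t]\ge\frac{\bar r_th_t}{288K}(c_t-6\mu-12C_t).$$
The indicator $\chi_t$ is nondecreasing and is determined before round $t$. Thus $\sum_t\chi_t(\Phi_{t+1}-\Phi_t)$ telescopes to at most $1/\mu$, and
$$\mathbf E\sum_t\chi_t\bar r_th_tc_t\le\frac{288K}\mu+\mathbf E\sum_t\chi_t\bar r_th_t(6\mu+12C_t).$$
The formula for $h_t$ gives $h_t\mu\le\min\{c_t,\mu\}$ and $(1-h_t)c_t\le2\min\{c_t,\mu\}$. Hence
$$\mathbf E\sum_t\chi_t\bar r_tc_t\le\frac{288K}\mu+8\,\mathbf E\sum_t\chi_t\bar r_t\min\{c_t,\mu\}+12\,\mathbf E\sum_t\chi_t\bar r_th_tC_t. \tag{15}$$

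For the second term, $\min\{c_t,\mu\}\le c_t^{2/3}\mu^{1/3}$ and (4) give
$$r_t(i)\min\{c_t,\mu\}\le\tfrac14(\mu\omega_t)^{1/3}s_t(i)^{2/3}.$$
For the third term, (4) and (6) give $\bar r_t\le\frac14K^{1/3}\tau_t^{-1/3}c_t^{-1/2}$, while $h_t\le c_t/(c_t+\mu)\le\frac12\sqrt{c_t/\mu}$. So $\chi_t\bar r_th_t\le K^{1/3}/(8\theta^{1/3}\sqrt\mu)$. Substituting both bounds into (15) proves the lemma. ∎

### A.6 Lemma 6

In probe and exploit rounds, $x_t$ is the drawn arm. So $x_t=i$ has conditional probability at least $p_t(i)-2r_t(i)\ge p_t(i)/2$. Inequality (1), with corruption at most $2C$, then gives $R_T\ge S/4-2C$.

For $\kappa\in\{1/2,2/3\}$, the bound $s_t(i^\circ)\le\sum_{i\ne i^\circ}p_t(i)$ implies $\sum_is_t(i)^\kappa\le2\sum_{i\ne i^\circ}p_t(i)^\kappa$. Apply Hölder's inequality jointly over $t$, $i$ and the randomness:
$$\mathbf E\sum_{t,\,i\ne i^\circ}\lambda_t^{1-\kappa}p_t(i)^\kappa\le S^\kappa\Big(B\sum_{i\ne i^\circ}\Delta_i^{-\kappa/(1-\kappa)}\Big)^{1-\kappa}.$$
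The two values of $\kappa$ give the two claims. ∎

## B Proofs of the Lower Bounds

We use the following standard facts (see Lattimore and Szepesvári, 2020, Chapters 14–15).

- The relative entropy between two laws of the interaction is the sum over pairs of the expected number of duels, under the first law, times the Bernoulli divergence for that pair.
- The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.
- Pinsker's inequality: $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- The Bretagnolle–Huber inequality: $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$.

### B.1 Theorem 2

Fix $i\ne i^\circ$. We construct a matrix $M'$ that differs from $M$ only in row and column $i$, has $i$ as its unique Borda winner, and satisfies
$$\mathrm{kl}(M(i,j),M'(i,j))\le A\,\Delta_i^2(\Delta_i+\Delta_j)/\mu\qquad(j\ne i). \tag{16}$$

*Case $\Delta_i\le\delta^2/32$.* Let $W=\sum_{j\ne i}\sqrt{\Delta_i+\Delta_j}$. Then $W\ge(K-1)\sqrt{\Delta_i}$. Also $W\ge K\sqrt\mu$, because the term $j=i^\circ$ equals $\sqrt{\Delta_i}$. For $j\ne i$, raise $M(i,j)$ and lower $M(j,i)$ by
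$$\varepsilon_j=K\Delta_i\sqrt{\Delta_i+\Delta_j}\,/\,W\le\sqrt{8\Delta_i}\le\delta/2 .$$
The score of $i$ rises by $\Delta_i$ and every other score strictly falls, so $i$ becomes the unique winner. The divergence is at most $4\varepsilon_j^2/\delta\le4\Delta_i^2(\Delta_i+\Delta_j)/(\delta\mu)$, which gives (16).

*Case $\Delta_i>\delta^2/32$.* Set $M'(i,j)=1-M'(j,i)=1-\delta/2$ for all $j\ne i$. Then $i$ is the unique winner. Each divergence is at most $4/\delta\le A\Delta_i^3$, which gives (16) because $\mu\le1$.

Let $P$ and $P'$ be the laws of the interaction under $M$ and $M'$. Let $E$ be the event that $(i^\circ,i^\circ)$ is played in at least half of the rounds. The regret assumption gives $P(E^c)+P'(E)=O(T^{\gamma-1})$, so
$$\mathrm{KL}(P\|P')\ge(1-\gamma)\log T-O(1).$$
Write $N_{ij}$ for the expected number of duels between $i$ and $j$, in either order, under $M$. By (16),
$$\sum_{j\ne i}N_{ij}(\Delta_i+\Delta_j)\ge\frac{\mu}{A\Delta_i^2}\big((1-\gamma)\log T-O(1)\big).$$
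Sum over $i\ne i^\circ$ and use $R_T\ge\frac14\sum_i\sum_{j\ne i}N_{ij}(\Delta_i+\Delta_j)$. This proves the first claim.

For the second claim, take $\varepsilon_j=K\Delta_i/(K-1)$ in the first case. In both cases each divergence is then at most $A\Delta_i^2$. So the expected number of duels between distinct arms is at least
$$\frac12\sum_{i\ne i^\circ}\sum_{j\ne i}N_{ij}\ge\frac H{2A}\big((1-\gamma)\log T-O(1)\big).$$
The rounds with a uniform draw are at least as numerous, and each has expected regret at least $\bar\Delta/2$. ∎

### B.2 Theorem 3

Following the approach of Ito (2021), we spend the corruption on a hard initial segment.

*Parameters.* Order the gaps as $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. Choose $k\in\{2,\dots,\lfloor K/2\rfloor\}$ to maximize $k/\Delta_k^2$. Then $j/\Delta_j^2\le3k/\Delta_k^2$ for every $j\ge2$. Together with $H\ge(k-1)/\Delta_k^2$, this gives
$$\frac H{3\log K}\le\frac k{\Delta_k^2}\le2H. \tag{17}$$
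Set $n=\lfloor C/(2\Delta_k)\rfloor\le T$ and $\varepsilon=\frac1{12}(k\mu/n)^{1/3}$. Since $C\ge\mu H\ge H_1/4\ge1$, we have $n\ge C/(4\Delta_k)$. Then (17) and $C\ge\mu H$ give
$$\varepsilon\le\Delta_k/6,\qquad \varepsilon n=\Omega\big((C^2\mu H/\log K)^{1/3}\big).$$
It remains to force regret at least $\frac38\varepsilon n$.

*Matrices.* Let $d_j=\Delta_j\mathbf 1\{j>k\}$ and $M^0(i,j)=\frac12+d_j-d_i$. Under $M^0$ the first $k$ arms tie for the best score. Put
$$W=\sum_{j>k}\sqrt{\Delta_j}\ge\frac K2\max\{\sqrt\mu,\sqrt{\Delta_k}\}.$$
For $i\le k$, obtain $M^i$ from $M^0$ by raising entry $(i,j)$ and lowering entry $(j,i)$, for each $j>k$, by
$$\varepsilon_j=K\varepsilon\sqrt{\Delta_j}\,/\,W\le\Delta_K/3 .$$
All entries stay in $[1/4,3/4]$. Under $M^i$, arm $i$ leads every other arm by at least $\varepsilon$. Moreover,
$$\mathrm{kl}(M^0(i,j),M^i(i,j))\le\tfrac{16}3\varepsilon_j^2\le22\,\varepsilon^2\Delta_j/\mu. \tag{18}$$

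*Environments.* Environment 0 uses $M^0$ for $n$ rounds and $M_\Delta$ afterwards. Environment $i\in[k]$ uses $M^i$ for $n$ rounds and afterwards uses $M_\Delta$ with arms 1 and $i$ exchanged.

In each environment, the early and late scores differ by at most $\Delta_k+\varepsilon\le2\Delta_k$. So the corruption relative to the late matrix is at most $C$. We compare with arm 1 in environment 0 and with arm $i$ in environment $i$. The rounds after $n$ then contribute nonnegative regret.

*Change of measure.* Let $P_i$ be the law of the first $n$ rounds in environment $i$, and let $N_{ij}$ be the expected duel counts under $P_0$. The regret in environment 0 is at least $\frac12\sum_{i\le k<j}N_{ij}\Delta_j$. If this is at least $\varepsilon n$, we are done. Otherwise, by (18),
$$\frac1k\sum_{i=1}^k\mathrm{KL}(P_0\|P_i)\le\frac{44\,\varepsilon^3n}{k\mu}<\frac1{32}.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_0,P_i)$ over $i\in[k]$ is at most $1/8$.

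Let $F_i$ be the fraction of the first $2n$ arm selections that equal $i$. Then
$$\frac1k\sum_{i=1}^k\mathbf E_{P_i}F_i\le\frac1k+\frac18\le\frac58 .$$
For some $i$, the regret in environment $i$ is therefore at least $\varepsilon n(1-\mathbf E_{P_i}F_i)\ge\frac38\varepsilon n$. ∎
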